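# THE SHARP RANGE OF CONSTANT INERTIA FOR BREGMAN–HALPERN ITERATIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Halpern's method with a constant inertial parameter $\theta$, applied in the dual of a uniformly convex and uniformly smooth Banach space $E$. We define a geometric constant $\theta^*(E)$ and prove strong convergence for all demiclosed Bregman cutters with a fixed point when $-1<\theta\le0$ or $0<\theta<\theta^*(E)$. If $\theta<-1$ or $\theta>\theta^*(E)$, the method can cycle in a finite power of $E$. The Hilbert space bound $1/3$ is attained in no other space. In $L_p$, with the duality mapping of exponent $p$, the threshold is positive and asymptotic to $(\log p)/(2p)$ as $p\to\infty$. We also construct a six-dimensional, 2-uniformly convex and uniformly smooth space in which every $\theta>0$ fails for some Bregman firmly nonexpansive mapping.

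**Keywords.** Bregman firmly nonexpansive mapping; Halpern iteration; Inertial parameter; Totally relaxed projection; Uniformly convex Banach space.

## 1. Introduction

Let $E\neq\{0\}$ be a real uniformly convex and uniformly smooth Banach space, let $p>1$, and let $J$ be the gradient of $\|\cdot\|^p/p$. Given $T:E\to E$, we consider the problem of finding $u\in E$ with
$$Tu=u. \tag{1.1}$$
Its solution set is denoted by $\operatorname{Fix}T$. Convex feasibility problems and monotone variational inequalities can be written in this form.

Iterative methods for (1.1) are often combined with Polyak's inertial term [2]. In Hilbert space, Alvarez and Attouch [3] showed that the proximal point method tolerates every constant inertial parameter in $[0,1/3)$. Related results for fixed point and anchored iterations appear in [4, 5]. In Banach spaces, the extrapolation is usually performed in the dual:
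$$Jw_n=Jx_n+\theta_n(Jx_n-Jx_{n-1}). \tag{1.2}$$
The convergence theorems for fixed point problems that we know of either make the inertial term negligible or add a hybrid projection step, as in [6, 7]. Dual inertia has also been analyzed for minimization [8], where an objective function is available.

Oyewole and Reich [1] combined (1.2) with Halpern's method, Tseng's method, a Bregman firmly nonexpansive mapping and the totally relaxed projection of He et al. [9]. They use both signs of the inertial term. Their Algorithm 3.1 moves back towards $x_{n-1}$, while their Algorithm 3.3, stated for 2-uniformly convex spaces, moves forward. In both, a safeguard forces $|\theta_n|\,\|x_n-x_{n-1}\|=o(\alpha_n)$, where the $\alpha_n$ are the Halpern weights.

We ask whether this safeguard can be removed, and whether the sign then matters. We work with constant $\theta$ and one demiclosed Bregman cutter $T$ (Definition 2.1). This includes the schemes of [1] with zero cost operator and either no constraints or no fixed point mapping. The answer depends on the Bregman distance $\Delta$ through
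$$\kappa(E):=\sup\frac{\sum_n\Delta(v_n,v_{n-2})}{\sum_n\Delta(v_n,v_{n-1})},\qquad \theta^*(E):=\frac1{\kappa(E)-1}. \tag{1.3}$$
The supremum is taken over all nonconstant periodic sequences in $E$, the sums run over one period, and $1/\infty=0$. Both constants also depend on $p$. We prove the following.

1. The method converges strongly for $-1<\theta\le0$ and for $0<\theta<\theta^*(E)$. For $\theta<-1$ or $\theta>\theta^*(E)$, it can cycle in some power $\ell_p^N(E)$, which has the same threshold. If $E$ is finite dimensional, a totally relaxed projection produces the cycle (Theorems 3.1 and 3.2).
2. $\theta^*(E)>0$ if and only if $\Delta(x,y)$ and $\Delta(y,x)$ are uniformly comparable. Otherwise, every $\theta>0$ fails for a Bregman firmly nonexpansive mapping on $\ell_p^3(E)$ (Theorem 3.3). This occurs in the class of spaces of [1, Algorithm 3.3] (Example 4.2).
3. $\theta^*(E)\le1/3$, with equality only when $E$ is a Hilbert space and $p=2$ (Theorem 3.4).
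4. $\theta^*(L_p)>0$, and $\theta^*(L_p)\sim(\log p)/(2p)$ as $p\to\infty$. A resolvent in the plane attains this asymptotic bound (Theorem 3.5 and Example 4.1).

The cycles occur whenever the Halpern weights stay below a positive constant depending on the example and the anchor. They do not contradict [1], since the safeguard has been removed.

The case $\theta=0$ is known; compare [10]. Our last-index argument is modelled on that of Maingé [11]. Comparability of $\Delta(x,y)$ and $\Delta(y,x)$ is measured by the symmetry coefficient of [12]. Its connection with a quasi-triangle inequality is familiar from the theory of the Monge–Ampère equation; see [13]. We give a direct proof of the implication we need.

## 2. Preliminaries

Put $q=p/(p-1)$ and
$$\Delta(x,y):=\tfrac1p\|x\|^p-\langle Jy,x\rangle+\tfrac1q\|y\|^p .$$
This function is nonnegative, convex in $x$, and homogeneous of degree $p$. It satisfies
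$$\Delta(z,x)=\Delta(z,y)+\Delta(y,x)+\langle Jy-Jx,z-y\rangle. \tag{2.1}$$
Young's inequality gives a constant $c_p$ such that
$$\|y\|^p\le c_p\big(\|x\|^p+\Delta(x,y)\big). \tag{2.2}$$
In $\ell_p^N(E)$, the mapping $J$ acts coordinatewise and $\Delta$ is the sum of the coordinate distances. Hence $\kappa(\ell_p^N(E))=\kappa(E)$.

**Lemma 2.1** (see [14, 15, 16]).

(i) *$J$ is a bijection onto $E^*$, and $J^{-1}$ is the duality mapping of $E^*$ with exponent $q$. Both are uniformly continuous on bounded sets.*

(ii) *For bounded sequences, $\Delta(x_n,y_n)\to0$ if and only if $\|x_n-y_n\|\to0$.*

(iii) *If $C$ is nonempty, closed and convex, then the Bregman projection $\Pi_Cx$ is the unique $z\in C$ with $\langle Jx-Jz,y-z\rangle\le0$ for all $y\in C$.*

(iv) *If $A$ is maximal monotone, then $T=(J+A)^{-1}J$ is single-valued on $E$ and $\operatorname{Fix}T=A^{-1}0$. Moreover, $T$ is Bregman firmly nonexpansive, that is,*
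$$\langle (Jx-JTx)-(Jy-JTy),Tx-Ty\rangle\ge0,\qquad x,y\in E. \tag{2.3}$$

**Definition 2.1** (see [16]). A mapping $T:E\to E$ is a *Bregman cutter* if
$$\langle Jx-JTx,Tx-u\rangle\ge0,\qquad x\in E,\ u\in\operatorname{Fix}T. \tag{2.4}$$
It is *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

The fixed point set of a cutter is the intersection of the sets $\{u:\langle Jx-JTx,Tx-u\rangle\ge0\}$, so it is closed and convex. Two classes of demiclosed cutters occur in [1].

The first consists of the mappings satisfying (2.3). Taking $y=u$ gives (2.4). If $x_n\rightharpoonup y$ and $x_n-Tx_n\to0$, then (2.3) gives $\langle Jy-JTy,y-Ty\rangle\le0$, so $Ty=y$.

For the second, let $h_1,\dots,h_m$ be convex with Lipschitz derivatives, and suppose that $C=\{x:h_i(x)\le0\text{ for all }i\}$ is nonempty. The *totally relaxed projection* is
$$Tx=\Pi_{C(x)}x,\qquad C(x):=\{y:h_i(x)+\langle h_i'(x),y-x\rangle\le0\text{ for all }i\}. \tag{2.5}$$
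Here $\operatorname{Fix}T=C\subset C(x)$, which gives (2.4). Demiclosedness follows from $h_i(x)\le\|h_i'(x)\|\,\|x-Tx\|$ and weak lower semicontinuity.

## 3. Main Results

We work under the following conditions.

**Assumption 3.1.**

(A1) $T:E\to E$ is a demiclosed Bregman cutter and $\operatorname{Fix}T\ne\emptyset$.

(A2) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

**Algorithm 3.1.** Halpern's method with constant inertia

**Initialization:** Choose $\theta\in\mathbb R$ and $w,x_0,x_1\in E$.

**Iterative step:** For $n\ge1$, compute
$$\begin{cases}w_n=J^{-1}\big(Jx_n+\theta(Jx_n-Jx_{n-1})\big),\\ v_{n+1}=Tw_n,\\ x_{n+1}=J^{-1}\big(\alpha_nJw+(1-\alpha_n)Jv_{n+1}\big).\end{cases}$$

A *cycle* is a periodic sequence $\{v_n\}_{n\in\mathbb Z}$. For a cycle, let $\Sigma_k$ be the sum of $\Delta(v_n,v_{n-k})$ over one period. For any sequence, put
$$a_n:=(1+\theta)Jv_{n-1}-\theta Jv_{n-2}-Jv_n. \tag{3.1}$$

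**Lemma 3.1.** *For every cycle and every $u\in E$, summation over one period gives*
$$\sum_na_n=0,\qquad \sum_n\langle a_n,v_n-u\rangle=\theta\Sigma_2-(1+\theta)\Sigma_1.$$

*Proof.* By periodicity, $\Sigma_k=\sum_n\langle Jv_n-Jv_{n-k},v_n\rangle$. Both claims follow from
$$a_n=\theta(Jv_n-Jv_{n-2})-(1+\theta)(Jv_n-Jv_{n-1}).\qquad\square$$

**Theorem 3.1.** *Let Assumption 3.1 hold. If $-1<\theta\le0$ or $0<\theta<\theta^*(E)$, then the sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $u=\Pi_{\operatorname{Fix}T}w$.*

*Proof.* Put $\delta=1+\theta$ if $\theta\le0$, and $\delta=1+\theta-\theta\kappa(E)$ otherwise. Then $\delta>0$, and every cycle satisfies
$$\theta\Sigma_2-(1+\theta)\Sigma_1\le-\delta\Sigma_1. \tag{3.2}$$
For the sequence $\{v_n\}$ of the algorithm, set
$$\gamma_n=\alpha_{n-1},\qquad r_n=\gamma_n(Jw-Jv_n),\qquad P_n=\Delta(v_n,v_{n-1}),$$
$$B_n=\langle Jw-Jv_n,(1+\theta)v_{n+1}-\theta v_{n+2}-u\rangle,\qquad \rho_n=\max_{n-1\le j\le n+2}\|v_j-u\|.$$
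Below, $M$ denotes constants depending only on $p,\theta,u,w$, and $\varphi(t)=Mt(1+t)^{p-1}$.

*Step 1: an energy inequality.* Since $Jx_n=Jv_n+r_n$, inequality (2.4) at $w_{n-1}$ reads
$$\langle a_n+(1+\theta)r_{n-1}-\theta r_{n-2},v_n-u\rangle\ge0,\qquad n\ge4. \tag{3.3}$$
Let $m\ge3$ and $N\ge m+2$. Apply Lemma 3.1 and (3.2) to the cycle with period
$$(v_{m-1},v_m,\dots,v_N,u,u).$$
The terms at the two copies of $u$ vanish. The terms at $v_{m-1}$ and $v_m$ are bounded in absolute value by $\varphi(\rho_m)$. Therefore
$$\sum_{n=m+1}^N\langle a_n,v_n-u\rangle\le\varphi(\rho_m)-\delta\Big(\Delta(u,v_N)+\sum_{n=m+1}^NP_n\Big).$$

Now sum (3.3) over $m<n\le N$ and collect the terms containing each $r_k$.

- For $m<k\le N-2$, they add up to $\gamma_kB_k$.
- For $k=m-1$ and $k=m$, they are bounded by $\varphi(\rho_m)$.
- For $k=N-1$, there is only $(1+\theta)\langle r_{N-1},v_N-u\rangle$. By (2.2), this is at most $M\gamma_{N-1}(1+\Delta(u,v_N)+P_N)$.

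Since $\gamma_n\to0$, we obtain, for all large $m$ and all $N\ge m+2$,
$$\frac\delta2\Big(\Delta(u,v_N)+\sum_{n=m+1}^NP_n\Big)\le\varphi(\rho_m)+M\gamma_{N-1}+\sum_{n=m+1}^{N-2}\gamma_nB_n. \tag{3.4}$$

*Step 2: a criterion.* Put $Q_n=P_n+P_{n+1}+P_{n+2}$. Call $\rho>0$ *good* if there are $c,K>0$ such that
$$B_n\le-c+KQ_n\quad\text{for all large $n$ with }\rho_n>\rho.$$
We claim that, for good $\rho$,
$$\limsup_{N\to\infty}\Delta(u,v_N)\le2\varphi(\rho)/\delta. \tag{3.5}$$
Let $m$ be large, so that in particular $3K\gamma_n\le\delta/2$ for $n\geq m$. If $\rho_n>\rho$ for all $m<n\le N-2$, then (3.4) yields
$$\frac\delta2\Delta(u,v_N)\le\varphi(\rho_m)+M\gamma_{N-1}-c\sum_{n=m+1}^{N-2}\gamma_n .$$
As $\sum\gamma_n=\infty$, there must be infinitely many $m$ with $\rho_m\le\rho$. Taking the last such $m\le N-2$ proves (3.5).

*Step 3: some $\rho$ is good.* Otherwise, there are indices $n=n_k$ with $\rho_n>k$ and $B_n>-1+kQ_n$. Let $R_k$ be the largest norm among $v_{n-1},\dots,v_{n+2}$. Then $R_k\to\infty$ and $B_n=O(R_k^p)$, so $Q_n/R_k^p\to0$.

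By homogeneity and Lemma 2.1(ii), the mutual distances of the four vectors $v_j/R_k$ tend to zero. Their norms therefore tend to one. It follows that $B_n/R_k^p\to-1$, contradicting $B_n>-1$. Thus $\{v_n\}$ is bounded, by (3.5) and (2.2).

*Step 4: every $\rho>0$ is good.* Otherwise, there are indices $n=n_k\to\infty$ with $\rho_n>\rho$ and $B_n>-1/k+kQ_n$. Boundedness gives $Q_n\to0$, so the mutual distances of $v_{n-1},\dots,v_{n+2}$ tend to zero. By Lemma 2.1(i) and $\gamma_n\to0$, we also have $w_n-v_n\to0$. Hence $w_n-Tw_n\to0$.

Passing to a subsequence, we may assume that $v_n\rightharpoonup v$. Then $v\in\operatorname{Fix}T$ by demiclosedness. Now
$$B_n=\langle Jw-Ju,v_n-u\rangle-\langle Jv_n-Ju,v_n-u\rangle+o(1).$$
The first pairing has a nonpositive limit by Lemma 2.1(iii). The second is at least $\Delta(u,v_n)$, which stays away from zero because $\liminf\|v_n-u\|\ge\rho$. Hence $\limsup B_n<0$, a contradiction.

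Letting $\rho\to0$ in (3.5) gives $v_n\to u$, and so $x_n\to u$. $\square$

We now turn to the lower bounds. We say that $T$ *captures* a nonconstant cycle $\{V_n\}$ if, for each $n$, it is identically equal to $V_n$ near
$$W_n:=J^{-1}\big((1+\theta)JV_{n-1}-\theta JV_{n-2}\big).$$

**Lemma 3.2.** *Suppose that $T$ captures $\{V_n\}$, and fix $w$. There is $\bar\alpha>0$ with the following property. If $0\le\alpha_n\le\bar\alpha$, $\alpha_n\to0$, and $(x_0,x_1)$ is close to $(V_0,V_1)$, then $x_n-V_n\to0$. In particular, $\{x_n\}$ does not converge, even weakly.*

*Proof.* Choose $\varepsilon>0$ so that $Tx=V_n$ whenever $\|Jx-JW_n\|\le(1+2|\theta|)\varepsilon$. Choose $\bar\alpha$ with $\bar\alpha\max_n\|Jw-JV_n\|\le\varepsilon$. If $\|Jx_j-JV_j\|\le\varepsilon$ for $j=n-1,n$, then $Tw_n=V_{n+1}$, and
$$\|Jx_{n+1}-JV_{n+1}\|=\alpha_n\|Jw-JV_{n+1}\|\le\varepsilon.$$
The result follows by induction. $\square$

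**Lemma 3.3.** *Let $\{v_n\}$ be a cycle in $E$ of minimal period $N$ with*
$$G:=\theta\Sigma_2-(1+\theta)\Sigma_1>0.$$
*Then some mapping $T$ on $X=\ell_p^N(E)$ satisfies (A1) and captures a cycle. Moreover:*

(a) *If $E$ is finite dimensional, then $T$ can be a totally relaxed projection (2.5) with $h_i(0)<0$ for all $i$.*

(b) *If $N=3$, then $T$ can be the resolvent of a maximal monotone operator.*

*Proof.* Put $V_n=(v_n,\dots,v_{n+N-1})$ and $A_n=(a_n,\dots,a_{n+N-1})$, for $n$ modulo $N$. By Lemma 3.1,
$$JW_n=JV_n+A_n,\qquad\langle A_n,V_n\rangle=G.$$
The $V_n$ are distinct and have a common norm. The $W_n$ also have a common norm $R$. Since $\langle JW_n,V_n\rangle>\|V_n\|^p$, we have $R>\|V_n\|$.

The $W_n$ are distinct as well. Indeed, if $W_n=W_{n+s}$, then the periodic sequence $y_j=Jv_j-Jv_{j+s}$ satisfies $(1+\theta)y_j=\theta y_{j-1}$. Since $G>0$ forces $\theta>0$ or $\theta<-1$, we have $|1+\theta|\ne|\theta|$. Hence $y_j=0$ for all $j$, and $N$ divides $s$.

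Define $T=V_n$ on a small closed ball about $W_n$, and $T=0$ outside these balls. On the balls, $\langle Jx-JTx,Tx\rangle>0$ and $\|x-Tx\|$ is bounded away from zero. Thus $\operatorname{Fix}T=\{0\}$, (A1) holds, and $T$ captures $\{V_n\}$.

(a) Choose finite sets $\mathcal A_n\subset X^*$ such that $\operatorname{conv}\mathcal A_n$ is a neighborhood of $A_n$ and $\langle b,V_n\rangle>0$ for all $b\in\mathcal A_n$. By strict convexity, there is $c\in(0,R^p)$ such that
$$\psi_k(x):=\langle JW_k,x\rangle-c$$
is negative at every $V_j$ and at every $W_j$ with $j\ne k$. Note that $\psi_k(0)<0<\psi_k(W_k)$. For $b\in\mathcal A_n$, put
$$h_{n,b}(x)=\langle b,x-V_n\rangle+L\sum_{k\ne n}\max\{\psi_k(x),0\}^2 ,$$
where $L>0$. These functions are convex, have Lipschitz derivatives, and are negative at $0$.

Let $x$ be near $W_k$. The linearization of $h_{k,b}$ at $x$ is $\langle b,\cdot-V_k\rangle$. For $n\ne k$, the linearization of $h_{n,b}$ at $x$, evaluated at $V_k$, equals
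$$\langle b,V_k-V_n\rangle+L\psi_k(x)\big(2\psi_k(V_k)-\psi_k(x)\big).$$
For large $L$, this is negative throughout a neighborhood of $W_k$. Consequently,
$$V_k\in C(x)\subset\{y:\langle b,y-V_k\rangle\le0\text{ for all }b\in\mathcal A_k\}.$$
Since $Jx-JV_k\in\operatorname{conv}\mathcal A_k$, Lemma 2.1(iii) gives $\Pi_{C(x)}x=V_k$.

(b) By shift invariance, the three numbers $\langle A_n-A_{n-1},V_n-V_{n-1}\rangle$ are equal. Their sum is
$$3\sum_n\langle A_n,V_n\rangle-\Big\langle\sum_nA_n,\sum_nV_n\Big\rangle=9G>0.$$
Also $\langle A_n,V_n\rangle>0$. Hence, for small $\varepsilon>0$, the set consisting of $(0,0)$ and all pairs $(V_n,b)$ with $\|b-A_n\|\le\varepsilon$ is monotone. Extend it to a maximal monotone operator. Its resolvent fixes $0$ and equals $V_n$ near $W_n$. $\square$

**Theorem 3.2.** *Let $\theta<-1$ or $\theta>\theta^*(E)$. Then there are $N$ and a mapping $T$ on $\ell_p^N(E)$ satisfying (A1) with the following property. For every anchor $w$, there is $\bar\alpha>0$ such that, whenever (A2) holds and $\alpha_n\le\bar\alpha$ for all $n$, Algorithm 3.1 fails to converge from a nonempty open set of initial pairs.*

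*If $E$ is finite dimensional, then $T$ can be a totally relaxed projection whose constraints satisfy Slater's condition.*

*Proof.* If $\theta<-1$, any cycle of minimal period two has $\Sigma_2=0$ and $G>0$. If $\theta>\theta^*(E)$, then $\kappa(E)>1+1/\theta$, so some cycle has $G>0$. Apply Lemmas 3.3 and 3.2. $\square$

The spaces $\ell_p$ and $L_p[0,1]$ are isometric to their finite $\ell_p$-powers. In these spaces, Theorems 3.1 and 3.2 therefore determine the range of $\theta$ under Assumption 3.1, apart from its endpoints.

It remains to evaluate $\theta^*(E)$.

**Lemma 3.4.** *Suppose that $t,\beta>0$ and $\Delta(y-th,y)\le\beta\Delta(y+h,y)$ for all $y,h\in E$. Then $\kappa(E)\le2+(1+\beta)/t$.*

*Proof.* Apply (2.1) with $z'=y-t(z-y)$ in place of $z$. Since $\Delta(z',x)\ge0$, we get
$$t\langle Jy-Jx,z-y\rangle\le\Delta(z',y)+\Delta(y,x)\le\beta\Delta(z,y)+\Delta(y,x).$$
Using (2.1) again gives
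$$\Delta(z,x)\le(1+\beta/t)\Delta(z,y)+(1+1/t)\Delta(y,x).$$
Now sum along a cycle. $\square$

**Theorem 3.3.** *The following statements are equivalent.*

(a) *$\theta^*(E)>0$.*

(b) *There is $\sigma\ge1$ such that $\Delta(x,y)\le\sigma\Delta(y,x)$ for all $x,y\in E$.*

(c) *There is $\sigma'\geq1$ such that $1-\langle Jy,x\rangle\le\sigma'(1-\langle Jx,y\rangle)$ for all unit vectors $x,y$.*

(d) *For some $\theta>0$, Algorithm 3.1 converges for every Bregman firmly nonexpansive mapping on $\ell_p^3(E)$ with a fixed point, all $w,x_0,x_1$, and all weights satisfying (A2).*

*Condition (c) does not involve $p$, so these properties depend only on the norm of $E$.*

*Proof.* (a)⇒(d). This follows from Theorem 3.1.

(d)⇒(b). Suppose that (b) fails. Given $\varepsilon\in(0,1)$, choose $x\ne y$ with $\Delta(y,x)\le\varepsilon^2\Delta(x,y)$, and put $z=y+\varepsilon(x-y)$. By convexity, $\Delta(z,y)\le\varepsilon\Delta(x,y)$. With $g(s)=\Delta(x+s(y-x),x)$, convexity also gives
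$$\Delta(x,z)=(1-\varepsilon)g'(1-\varepsilon)-g(1-\varepsilon)\le g(1)/\varepsilon\le\varepsilon\Delta(x,y).$$
For the cycle with period $(x,y,z)$, we thus have
$$\Sigma_1\le3\varepsilon\Delta(x,y),\qquad\Sigma_2\ge\Delta(x,y).$$
Given any $\theta>0$, this cycle has $G>0$ for small $\varepsilon$. Lemmas 3.3(b) and 3.2 then contradict (d).

(b)⇒(a). Fix $y,h$, and put $g(s)=\Delta(y+sh,y)$ and $t=1/(2\sigma)$. Let $m_+=g'(1)$ and $m_-=-g'(-t)$. Convexity gives $g(-t)\le tm_-$, whence
$$\Delta(y+h,y-th)=g(1)-g(-t)+(1+t)m_-\ge m_-,$$
$$\Delta(y-th,y+h)=g(-t)-g(1)+(1+t)m_+\le tm_-+2m_+.$$
By (b), $m_-\le4\sigma m_+$. Also,
$$m_+=\Delta(y+h,y)+\Delta(y,y+h)\le2\sigma g(1).$$
Therefore $g(-t)\le4\sigma g(1)$, and Lemma 3.4 gives $\kappa(E)<\infty$.

(b)⇔(c). Condition (c) is the restriction of (b) to the unit sphere. Conversely, assume (c), and let $d$ be the Bregman distance of $|\cdot|^p/p$ on $\mathbb R$. For unit vectors $x,y$ and $a,b\ge0$,
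$$\Delta(ax,by)=d(a,b)+ab^{p-1}\Delta(x,y).$$
The ratio $d(a,1)/d(1,a)$ has finite positive limits at $0$, $1$ and $\infty$. Thus $d(a,b)$ and $d(b,a)$ are uniformly comparable.

If $a$ and $b$ are within a factor of two, (c) compares the second terms of $\Delta(ax,by)$ and $\Delta(by,ax)$. Otherwise, the second term is at most a constant times $d(a,b)$, since $\Delta(x,y)\le2$. This proves (b). $\square$

**Theorem 3.4.** *We always have $\theta^*(E)\le1/3$. Equality holds if and only if $E$ is a Hilbert space and $p=2$.*

*Proof.* Restrict $\|\cdot\|^p/p$ to a line, and let $g$ be a mollification of this restriction. Then $g$ is smooth and $g''>0$. We may assume that $\kappa=\kappa(E)$ is finite. The inequality $\Sigma_2\le\kappa\Sigma_1$ is linear in the generating function and holds for all its translates along the line. It therefore holds for the Bregman distance $\Delta_g$.

For a smooth, nonconstant, 1-periodic real function $\chi$, put
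$$\Phi(\tau)=\int_0^1\Delta_g(\chi(s+\tau),\chi(s))\,ds=-\int_0^1g'(\chi(s))\big(\chi(s+\tau)-\chi(s)\big)\,ds.$$
Averaging over the cycles $\{\chi(s+n/N)\}_n$ gives $\Phi(2/N)\le\kappa\Phi(1/N)$. Taylor's formula and integration by parts give
$$\Phi(\tau)=\frac{\tau^2}2\int_0^1g''(\chi)\chi'^2\,ds-\frac{\tau^3}{12}\int_0^1g'''(\chi)\chi'^3\,ds+O(\tau^4).$$
Letting $N\to\infty$ shows that $\kappa\ge4$.

If $\kappa=4$, then $\int_0^1g'''(\chi)\chi'^3\,ds\ge0$ for every $\chi$. Reversing time shows that this integral vanishes. If $g'''$ had a strict sign on some interval, a loop in that interval which rises faster than it falls would give a nonzero integral. Hence $g'''=0$.

Removing the mollification, we see that $\|\cdot\|^p$ is a polynomial of degree at most two on every line. Lines through the origin give $p=2$. The leading coefficient of $\|x+sy\|^2$ is then $\|y\|^2$, which gives the parallelogram law.

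Conversely, in a Hilbert space with $p=2$, the inequality $\|z-x\|^2\le2\|z-y\|^2+2\|y-x\|^2$ gives $\kappa\le4$. $\square$

**Theorem 3.5.** *Let $1<p<\infty$, and use the duality mapping of exponent $p$. All nonzero real $L_p$ spaces have the same threshold $\theta_p^*$. It satisfies $\theta_p^*=\theta_q^*$ and*
$$0<\theta_p^*\le\frac{1-M_p}{1+M_p},\qquad M_p:=\max_{0\le s\le1}\frac{|s-s^{p-1}|}{1+s^p}. \tag{3.6}$$
*As $p\to\infty$, both $\theta_p^*$ and the upper bound in (3.6) are asymptotic to $\dfrac{\log p}{2p}$.*

*Proof.* In $L_p$, the distance $\Delta$ is the integral of the scalar distance $d$. Hence $\kappa(L_p)=\kappa(\mathbb R)$. Condition (c) of Theorem 3.3 is trivial for $\mathbb R$, so $\theta_p^*>0$. The Bregman distance of $E^*$ satisfies $\Delta_*(Jy,Jx)=\Delta(x,y)$. Reversing cycles therefore gives $\theta_p^*=\theta_q^*$.

The rotation $U(s,t)=(-t,s)$ is an isometry of $\ell_p^2$ that commutes with $J$. Direct calculation gives
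$$M_p=\max_{\|x\|=1}\langle Jx,Ux\rangle<1.$$
If $V_0$ is a maximizer, then the cycle $V_n=U^nV_0$ has $\Sigma_1=4(1-M_p)$ and $\Sigma_2=8$. This proves (3.6). For $p>2$, the choice $s=1-(\log p)/p$ gives $1-M_p\le(3+\log p)/p$. Consequently,
$$\frac{1-M_p}{1+M_p}\le(1+o(1))\frac{\log p}{2p}.$$

For the opposite estimate, fix $c\in(0,1/2)$, and choose $h_0>2$ with $ch_0<1$. For large $p$, put
$$t=\frac{c\log p}p,\qquad g(h)=d(1+h,1)=\frac{|1+h|^p-1-ph}p.$$
We verify the hypothesis of Lemma 3.4 on $\mathbb R$ with $\beta=o(1)$. By homogeneity, symmetry and continuity, it suffices to take $y=1$. We must bound $g(-th)/g(h)$ and $g(th)/g(-h)$ uniformly in $h>0$.

Since $p\ge2$, we have $J(1+s)+J(1-s)\ge2$ for $s\ge0$. Integration gives $g(-h)\le g(h)$. Thus
$$g(-th)\le tg(-h)\le tg(h).$$

Next, Taylor's formula and the bound $1-J(1-s)\ge(p-1)s/(1+(p-1)s)$, valid for $s\geq0$, give
$$g(th)\le\frac{p-1}2t^2h^2p^{ch},\qquad g(-h)\ge\frac{(p-1)h^2}{2(1+ph)}.$$
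For $h\le h_0$, it follows that
$$\frac{g(th)}{g(-h)}\le t^2(1+ph_0)p^{ch_0}\to0.$$
For $h\ge h_0$, we have $g(th)\le(1+th)^p/p$ and $g(-h)\ge(h-1)^p/p$. Hence
$$\frac{g(th)}{g(-h)}\le\Big(\frac{1+th_0}{h_0-1}\Big)^p\to0.$$
Lemma 3.4 now yields $\kappa(\mathbb R)\le(1+o(1))p/(c\log p)$. Let $c\uparrow1/2$. $\square$

The number $M_p$ also arises in the study of the numerical index of $\ell_p^2$ [17].

**Remark 3.1.** By Theorems 3.3 and 3.5, some positive constant inertia is allowed in every $L_r$, $1<r<\infty$, for every exponent of the duality mapping. This includes the normalized duality mapping.

## 4. Examples

In this section, we give two examples with Bregman firmly nonexpansive mappings. Both apply to the schemes of [1] with zero cost operator and no constraints, once the safeguard is removed and the inertia is taken forward.

**Example 4.1** (A bilinear game in the plane). Let $E=\ell_p^2$ and $\theta>(1-M_p)/(1+M_p)$. Take $U$ and $V_n=U^nV_0$ as in the proof of Theorem 3.5. Then
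$$A_n:=JW_n-JV_n=(1+\theta)JV_{n-1}-(1-\theta)JV_n=U^nA_0.$$
Write $A_0=\mu V_0+\nu UV_0$. With $|\cdot|$ denoting the Euclidean norm, we have
$$\mu|V_0|^2=(1+\theta)M_p-(1-\theta)>0,\qquad \nu|V_0|^2=-(1+\theta)-(1-\theta)M_p<0.$$
Let $K$ be the square with vertices $V_n$, let $N_K$ be its normal cone, and put
$$T=(J+\nu U+N_K)^{-1}J.$$
This is the resolvent of a variational inequality with a skew-symmetric linear operator. Its only fixed point is $0$.

The vector $A_n-\nu UV_n=\mu V_n$ lies in the interior of $N_K(V_n)$. Hence $T=V_n$ near $W_n$. Under the conditions of Lemma 3.2, the iterates approach the four corners in turn.

Thus the asymptotic formula of Theorem 3.5 is sharp even for resolvents in dimension two. For instance, taking $s=0.7$ in (3.6) shows that $\theta=0.27$ fails in $\ell_8^2$. Taking $s=0.95$ shows that $\theta=0.033$ fails in $\ell_{100}^2$. Since the $V_n$ are unit vectors, the construction also works with the normalized duality mapping.

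**Example 4.2** (No positive constant inertia). Take $p=2$, and let $E$ be the Day–James plane with
$$\|(s,t)\|=\begin{cases}(s^2+t^2)^{1/2},&st\ge0,\\ (|s|^{3/2}+|t|^{3/2})^{2/3},&st\le0.\end{cases}$$
The two formulas for $\frac12\|\cdot\|^2$ have the same values and gradients on the axes, and each defines a strongly convex function. Hence $\frac12\|\cdot\|^2$ is continuously differentiable and strongly convex. It follows that $E$ and the six-dimensional space $X=\ell_2^3(E)$ are 2-uniformly convex and uniformly smooth.

For small $\varepsilon>0$, consider the unit vectors
$$x=\big((1-\varepsilon^6)^{1/2},\varepsilon^3\big),\qquad y=\big((1-\varepsilon^6)^{2/3},-\varepsilon^4\big).$$
We have $Jx=x$ and $Jy=((1-\varepsilon^6)^{1/3},-\varepsilon^2)$. Therefore
$$1-\langle Jx,y\rangle=1-(1-\varepsilon^6)^{7/6}+\varepsilon^7=O(\varepsilon^6),$$
$$1-\langle Jy,x\rangle=1-(1-\varepsilon^6)^{5/6}+\varepsilon^5\ge\varepsilon^5.$$
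Condition (c) of Theorem 3.3 fails. By the proof of that theorem, for every $\theta>0$ there is a resolvent on $X$ which has a fixed point and captures a cycle of period three. Algorithm 3.1 then diverges for suitable initial points and $\alpha_n=1/(n+n_0)$ with $n_0$ large.

In the same space, every $\theta\in(-1,0]$ gives strong convergence under Assumption 3.1. The safeguard in [1, Algorithm 3.3] therefore cannot be replaced by a fixed positive inertial parameter, however small, even one chosen according to the space.

## 5. Conclusion

For Halpern's method with one demiclosed Bregman cutter, constant backward inertia of size less than one is allowed in every uniformly convex and uniformly smooth space. Forward inertia is governed by $\theta^*(E)$, which is sharp over the finite powers of $E$. This threshold equals $1/3$ only in Hilbert space, is asymptotic to $(\log p)/(2p)$ in $L_p$, and can vanish in the 2-uniformly convex setting of [1].

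We have not treated the endpoints of the range, and our convergence theorem does not cover composition with a Tseng step. For the smaller class of Bregman firmly nonexpansive mappings, we have determined when the threshold on $\ell_p^3(E)$ is positive and found its asymptotics in $L_p$. Whether it always equals $\theta^*(E)$ over the finite powers of $E$ remains open.
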